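# IDENTIFICATION AND ESTIMATION OF MIXING DENSITIES IN UNKNOWN DISCRETE EXPONENTIAL FAMILIES WITH A COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** One count is observed for each unit. It follows a discrete exponential family with parameter $\phi(w)\theta$, where $w$ is a continuous covariate and $\theta$ is an independent latent factor with distribution $G$. The family, the distribution $G$ and the nonconstant function $\phi$ are all unknown. Under an analyticity condition, and if $G$ has moments of all orders, we prove that all three are identifiable with exactly one exception: a gamma mixture of Poisson laws equals an unmixed negative binomial law, possibly with extra mass at zero. For log-linear $\phi$, both the exception and the moment condition disappear. For estimation we assume that $G$ has bounded support, that the coefficients of the family satisfy ratio bounds, that $\phi$ is Hölder continuous, and that either $G$ is uniformly nondegenerate or $\phi$ is log-linear. The family and $\phi$ can then be estimated at a polynomial rate. For the negative binomial and Poisson families, among others, the mixing density can be estimated at the $L^p$ rate that is optimal when the family and $\phi$ are known.

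**Key words and phrases:** Contagion, discrete exponential family, identifiability, mixing density, rate of convergence, unknown kernel.

## 1. Introduction

Let $(W_1,X_1),\ldots,(W_n,X_n)$ be independent copies of $(W,X)$, where the covariate $W$ has a positive density on $[0,1]^d$ and the count $X$ has conditional probabilities

$$f(x|w)=\int C(\phi(w)\theta)\,q_x\{\phi(w)\theta\}^x\,dG(\theta),\qquad x=0,1,2,\ldots, \tag{1}$$

with

$$1/C(u)=Z(u)=\sum_{x=0}^\infty q_xu^x,\qquad q_x>0. \tag{2}$$

The distribution $G$ on $[0,\infty)$ is not concentrated at $0$, and $\phi$ is positive and continuous. Thus each unit contributes a single count from an exponential family with natural parameter $\log\phi(W)+\log\theta$, where $\theta$ is independent of $W$. We remove changes of scale by requiring

$$q_0=q_1=1,\qquad \phi(0)=1. \tag{3}$$

For known $q$ and $\phi\equiv1$, Loh and Zhang (1996), following Zhang (1995), estimated a mixing density of smoothness $\alpha$ on a bounded interval under $L^p$-loss. They obtained the rate $(\log n)^{-\alpha}$ for the negative binomial family and $(\log\log n/\log n)^\alpha$ for the Poisson family. Optimality of the Poisson rate, and further results, are in Hengartner (1997) and Roueff and Rydén (2005). All these estimators divide the frequency of $x$ by $q_x$, so they rely on knowledge of the family. When $\phi\equiv1$, the data cannot supply that knowledge, since every positive probability function is an unmixed member of some family (2). This is a form of Feller's (1943) problem of separating heterogeneity, described by $G$, from contagion, described by $q$.

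We show that one continuous covariate can replace knowledge of the family, even when its effect $\phi$ is unknown and arbitrarily small. Section 2 determines all coincidences between regular triples $(q,G,\phi)$ whose mixing distributions have finite moments. The only one is the example Feller discussed, in which the gamma mixture of Greenwood and Yule (1920) equals the contagious law of Eggenberger and Pólya (1923), with extra mass at zero allowed.

Section 3 treats bounded classes in which $G$ is nondegenerate or $\phi$ is log-linear. There $q$ and $\phi$ are estimated at a polynomial rate. With high probability the error for $G$, in any metric, is at most four times the minimax risk from $n^c$ observations with $q$ and $\phi$ known, for some $c>0$. Section 4 finds the optimal $L^p$ rates for two broad types of families and shows that one estimator attains them. Section 5 shows that the polynomial rate fails if both nondegeneracy and log-linearity are dropped. Appendix I proves the identifiability results, Appendix II the upper bounds and Appendix III the lower bounds.

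The closest earlier result in spirit is the theorem of Elbers and Ridder (1982) that a covariate separates duration dependence from heterogeneity in the mixed proportional hazards model. The conditional survival function there is a Laplace transform evaluated at a product, a structure that (1) lacks. Lundberg's (1940) characterization of the Pólya process (see Grandell (1997)) is essentially the case of our Theorem 1 in which one family is Poisson and the other mixing distribution is degenerate.

Sapatinas (1995) studied identifiability for known $q$. Rathouz and Gao (2009) considered regression with an unknown family and no mixing. Wang, Yao and Huang (2014) and Kitamura and Laage (2018) used covariates to identify finite mixtures. In deconvolution, an unknown kernel can be recovered from repeated or multivariate measurements (Li and Vuong (1998); Gassiat, Le Corff and Lehéricy (2022)). Recovering moments by analytic continuation in a covariate is a device used by Fox, Kim, Ryan and Bajari (2012) for the known logit kernel. The difficulty here is that the function being expanded and the variable of expansion are both unknown.

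We write $\xi=(q,G,\phi)$, and $f_\xi$ for (1). The coefficients of $u^j$ in $C(u)$ and in $\psi(u)=\log Z(u)$ are $C_j$ and $\psi_j$. We put $m_x=\int\theta^xdG(\theta)$ and $r_x=m_{x+1}/m_x$. A tilde marks quantities belonging to a second triple $\tilde\xi$. The letters $K$ and $c$ denote positive constants whose values may change from line to line.

## 2. Identifiability

Call $\xi$ *regular* if $\phi$ is not constant and one of the following holds.

(R1) $G$ is supported on a bounded interval $[0,\bar\theta]$, and $\bar\theta\max\phi$ is less than the radius of convergence of $Z$.

(R2) $Z$ is entire, and $|Z|$ is bounded away from $0$ in some sector $|\arg u|<\sigma$.

Condition (R2) places no restriction on $G$. It holds for the Poisson family, and more generally when $\psi$ is a polynomial. It also holds when $Z$ has order less than one and only negative zeros.

Given $\nu>0$, $s>0$, $0<\pi\le1$ and $\phi$, define $\xi$ and $\tilde\xi$ by

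$$Z(u)=e^u,\qquad G=(1-\pi)\delta_0+\pi\,\mathrm{Gamma}(\text{shape }\nu,\text{ scale }s), \tag{4}$$

$$\tilde Z(u)=(1-u/\nu)^{-\nu},\qquad \tilde G=(1-\pi)\delta_0+\pi\delta_{\nu s/(1+s)},\qquad \tilde\phi=\frac{(1+s)\phi}{1+s\phi}, \tag{5}$$

where $\delta_a$ is the point mass at $a$. Both triples give the same zero-inflated negative binomial law at every $w$. We call them a *Feller pair*.

**Theorem 1.** *Let $\xi$ and $\tilde\xi$ be regular, and suppose $G$ has finite moments of all orders. Then $f_\xi=f_{\tilde\xi}$ if and only if $\xi=\tilde\xi$ or the two triples, in some order, form a Feller pair.*

No moment condition is imposed on $\tilde G$, and $G$ need not be determined by its moments. Call $\phi$ *log-linear* if $\phi(w)=\exp(\beta^\top w)$ for some $\beta$.

**Theorem 2.** *Let $\xi$ and $\tilde\xi$ be regular, with $\phi$ and $\tilde\phi$ log-linear. If $f_\xi=f_{\tilde\xi}$, then $\xi=\tilde\xi$.*

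Theorem 2 allows arbitrarily heavy tails. By contrast, the mixed proportional hazards model is not identifiable without a tail restriction, even when the covariate effect is log-linear (Ridder (1990)). We do not know whether the moment condition can be removed from Theorem 1.

The proof of Theorem 1 starts from the fact that the data determine a curve of distributions, but not its parametrization. Continuing the curve to the point mass at zero and comparing first-order terms gives, after rescaling,

$$q_xm_x=\tilde q_x\tilde m_x,\qquad r_x=\tilde r_x+bx,\qquad x\ge0, \tag{6}$$

for a single number $b$. If $b=0$, the triples agree. If $b\ne0$, the second-order terms give a Riccati recursion for $\tilde r_x$. Its behavior for large $x$ leaves only (4) and (5).

**Remark.** Finitely many values $t_1,\ldots,t_J$ of $\phi$ do not suffice in general, even for known $q$ and $\phi$. Take $q_x=(x!)^{-3}$, so that $Z(u)\le\exp(3u^{1/3})$ for $u\ge0$. All moments of $h_0(\theta)=\mathrm{Im}\exp(-e^{2\pi i/5}\theta^{2/5})$ on $(0,\infty)$ vanish. Put $h(\theta)=h_0(\theta)\prod_jZ(t_j\theta)$. Termwise integration gives $\int h=0$ and $\int\theta^xC(t_j\theta)h(\theta)d\theta=0$ for all $x$ and $j$. The normalized positive and negative parts of $h$ therefore give the same mixture at each $t_j$.

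## 3. Minimum Distance Estimators

Fix finite constants $\theta^*>0$, $t^*\ge1$, $B>1$, $0<\delta<1$ and $R>u^*=t^*\theta^*$. Assume that the density of $W$ is at least $\delta$. Let $\mathcal Q$ and $\mathcal F$ be the sets of $q$ and $\phi$ satisfying (3) and

$$B^{-x}\le q_{x+1}/q_x\le B\quad(x\ge0),\qquad Z(R)\le B, \tag{7}$$

$$\phi\le t^*,\qquad \max\phi-\min\phi\ge\delta,\qquad |\phi(w)-\phi(w')|\le B|w-w'|^\delta. \tag{8}$$

Let $\mathcal G$ be any set of distributions on $[0,\theta^*]$. In Sections 3 and 4 we assume one of the following.

(N) $m_1m_3-m_2^2\ge\delta$ for all $G\in\mathcal G$.

(L) $m_1\ge\delta$ for all $G\in\mathcal G$, and $\mathcal F$ is restricted to its log-linear members with $\delta\le|\beta|\le B$.

The quantity in (N) vanishes exactly when $G$ has only one positive support point. Put $\Xi=\mathcal Q\times\mathcal G\times\mathcal F$ and

$$D(\xi,\tilde\xi)=\sum_x|q_x-\tilde q_x|(u^*)^x+\|\phi-\tilde\phi\|_\infty .$$

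**Theorem 3.** *Under (N) or (L), there are $K,c>0$ such that*

$$D(\xi,\tilde\xi)\le K\sup_{x,w}|f_\xi(x|w)-f_{\tilde\xi}(x|w)|^c,\qquad \forall\,\xi,\tilde\xi\in\Xi. \tag{9}$$

Divide $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2d)}\rceil$. Let $\hat f(x|w)$ be the relative frequency of $x$ in the cube containing $w$, taken as zero if that cube is empty. Choose $\hat\xi=(\hat q,\hat G,\hat\phi)\in\Xi$ to minimize $\sup_{x,w}|f_\xi-\hat f|$ to within $1/n$. Since $\hat f$ takes finitely many values, no question of measurability arises. We do not address computation.

For a pseudometric $L$ on a space containing $\mathcal G$, define

$$\mathcal R_N(q,\phi)=\inf_T\sup_{G\in\mathcal G}E_{(q,G,\phi)}L(T,G), \tag{10}$$

where $T$ may depend on $N$ observations and on the true $q$ and $\phi$.

**Theorem 4.** *Under (N) or (L), there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\xi\in\Xi$, with probability at least $1-\exp(-n^c)$,*

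$$D(\hat\xi,\xi)\le n^{-c}\qquad\text{and}\qquad L(\hat G,G)\le4\,\mathcal R_{\lceil n^c\rceil}(q,\phi)\quad\text{for every }L. \tag{11}$$

We make no attempt to optimize $c$. Its value does not affect the order of a logarithmic rate.

Let $1\le p\le\infty$ and $\alpha=\alpha'+\alpha''>0$, with $\alpha'$ an integer and $0<\alpha''\le1$. Following Loh and Zhang (1996), let $\mathcal G_\alpha(p,M)$ consist of the densities $g$ on $(0,\theta^*)$ whose extensions by zero have $\alpha'$ weak derivatives in $L^p(\mathbb R)$ and satisfy

$$\|g^{(\alpha')}(\cdot+h)-g^{(\alpha')}\|_p\le M|h|^{\alpha''},\qquad\forall h. \tag{12}$$

Appendix II shows that this class satisfies (N) once $\delta$ is small enough, and we take $\delta$ so. For this class, $\hat g$ denotes the density of $\hat G$.

**Corollary 1.** *Assume (N) or (L). Fix $B_0\ge1$ and $\beta_0\ge0$, and consider those $\xi\in\Xi$ for which*

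$$\Gamma_N:=\max_{x+j=N}q_x|C_j|\ge B_0^{-N-1}(N!)^{-\beta_0},\qquad\forall N\ge0. \tag{13}$$

*Put $k_n=\log n$ if $\beta_0=0$, and $k_n=\log n/\log\log n$ otherwise. Uniformly over these $\xi$, we have $E\|\hat G-G\|_1=O(1/k_n)$. If $\mathcal G=\mathcal G_\alpha(p,M)$, then also $E\|\hat g-g\|_p=O(k_n^{-\alpha})$.*

Since $\Gamma_N\ge q_N$, condition (17) of Loh and Zhang (1996) implies (13). The rates for $\hat g$ are those of their Corollary 1, now with the family unknown.

## 4. Optimal Rate of Convergence

Take $\mathcal G=\mathcal G_\alpha(p,M)$, and let $L$ in (10) be the $L^p$ distance between densities. Assume $M$ is large enough that $\mathcal G_\alpha(p,M/2)$ contains a density bounded away from zero on some interval.

**Theorem 5.** *Fix $q\in\mathcal Q$ and $\phi\in\mathcal F$.*

(i) *Suppose $\liminf q_x^{1/x}>0$, or $Z$ has a complex zero in its open disc of convergence. Then $\mathcal R_n(q,\phi)$ and $\sup_{g\in\mathcal G}E\|\hat g-g\|_p$ both have exact order $(\log n)^{-\alpha}$.*

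(ii) *Suppose $\log Z$ is a polynomial. Then both have exact order $(\log\log n/\log n)^\alpha$.*

By Hadamard's factorization theorem, every entire $Z$ of finite order falls under (i) or (ii). The estimator does not need to know which. The following families belong to $\mathcal Q$ when $R$ is below their radius of convergence and $B$ is large.

**Example 1.** (Negative Binomial) For $Z(u)=(1-u/\nu)^{-\nu}$ we have $q_x^{1/x}\to1/\nu$, so (i) applies.

**Example 2.** (Poisson) Here $\log Z(u)=u$, so (ii) applies.

**Example 3.** (Conway–Maxwell–Poisson) Let $q_x=(x!)^{-\mu}$, where $\mu>0$ and $1/\mu$ is not an integer. Then $Z$ has nonintegral order $1/\mu$, hence has zeros, and (i) applies. The rate is faster than the bound $(\log\log n/\log n)^\alpha$ that Loh and Zhang (1996) give for known $q$ without a covariate.

## 5. The Case of Nearly Degenerate $G$

A bound on the support excludes the gamma distribution in (4). A gamma distribution with large shape parameter, however, is exponentially close to one with bounded support. This limits what can be done when neither (N) nor (L) is assumed.

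**Theorem 6.** *Let $\theta^*>1$, $t^*>1+\delta$ and $B>\max(e^R,t^*)$. Let $\mathcal Q$ and $\mathcal F$ be given by (7) and (8), and let $\mathcal G$ consist of all distributions on $[0,\theta^*]$ with mean at least $1/2$. Then, for some $c>0$ and all large $n$,*

$$\inf_T\sup_{\xi\in\Xi}E|T-q_2|\ge\frac c{\log n},\qquad \inf_T\sup_{\xi\in\Xi}E\|T-G\|_1\ge\frac c{\sqrt{\log n}},$$

*where the infima are over all estimators based on $n$ observations.*

The proof uses only families with $q_x\ge1/x!$. For such families, under (N) or (L), the two rates improve to $n^{-c}$ and $\log\log n/\log n$.

## Appendix I. Proofs of Identifiability

In all three appendices, put

$$F_x(t)=\int(t\theta)^xC(t\theta)\,dG(\theta),\qquad f_x=q_xF_x,$$

so that $f(x|w)=f_x(\phi(w))$. By (2),

$$\sum_{y\ge0}q_yF_{x+y}(t)=m_xt^x. \tag{14}$$

When the moments are finite, $r_x$ is nondecreasing and tends to the right endpoint of the support of $G$. Limits of formal power series are taken coefficientwise. We repeatedly use the elementary fact that

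$$a_{x+1}=\lambda_xa_x+v_x,\quad\lambda_x\to\lambda\in(-1,1),\quad v_x\to v\qquad\Longrightarrow\qquad a_x\to\frac v{1-\lambda}. \tag{15}$$

**Lemma 1.** *Let $\xi,\tilde\xi$ be regular with $f_\xi=f_{\tilde\xi}$. Then $\tau=\tilde f_0^{-1}\circ f_0$ is continuous and increasing on $[0,\max\phi]$, with $\tau(0)=0$, $\tilde\phi=\tau\circ\phi$ and*

$$f_x(t)=\tilde f_x(\tau(t)),\qquad x\ge0,\quad0\le t\le\max\phi. \tag{16}$$

*If $G$ has finite moments of all orders, so has $\tilde G$. Under (R2), each $f_x$ is analytic on $(0,\infty)$.*

**Proof.** Under (R1), $C$ is analytic near $[0,\bar\theta\max\phi]$, so $f_x$ is analytic near $[0,\max\phi]$. Under (R2), $\log|Z|+K$ is positive and harmonic in the sector. Harnack's inequality gives $|C(u)|\le KZ(|u|)^{-c}$ for $|\arg u|\le\sigma/2$. Thus $u^xC(u)$ is bounded there, and $f_x$ is analytic on $(0,\infty)$.

In both cases $f_0(0+)=1$ and $f_0'<0$. Hence $\tau$ is analytic on $(0,\max\phi)$. Equation (16) holds on the range of $\phi$, which is a nondegenerate interval, and extends by analyticity.

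For the assertion on moments we may suppose that $\tilde G$ has unbounded support, so that $\tilde Z$ is entire. Since $F_x(t)\sim m_xt^x$, (16) gives $\tilde F_1(s)\to0$ and $\tilde F_x(s)=O(\tilde F_1(s)^x)$ as $s\downarrow0$. Choose $a>0$ with $\tilde C(2a)\ge0.9$. Restricting the integral to $s\theta\le a$ gives, for small $s$,

$$\tilde F_1(2s)\ge1.8\{\tilde F_1(s)-\tilde F_2(s)/a\}\ge\sqrt2\,\tilde F_1(s).$$

So $\tilde F_1(2^{-j})=O(2^{-j/2})$, and

$$\tilde C(2)\,\tilde G([2^j,2^{j+1}])\le\tilde F_x(2^{-j})=O(2^{-jx/2})$$

for every $x$. Therefore all moments of $\tilde G$ are finite. ∎

For entire $Z$, let $\mathcal M(s)=\int_0^\infty u^{s-1}C(u)du$. Splitting the integral near zero shows that $\mathcal M$ extends meromorphically to $\mathbb C$. Its only possible poles are simple ones at $s=-j$, $j\ge0$, with residues $C_j$. By Fubini's theorem, for real $\omega$ and $x\ge1$,

$$\int_0^\infty t^{i\omega-1}f_x(t)dt=q_x\mathcal M(x+i\omega)\int_{\theta>0}\theta^{-i\omega}dG(\theta). \tag{17}$$

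The zeros of $\mathcal M$ are isolated. Hence $q$ and the values of $f_1$ on $(0,\infty)$ determine $G$.

**Proof of Theorem 1.** Only necessity needs proof. By Lemma 1, both mixing distributions have all moments. Rescale each to have mean one, multiplying $\phi$ and $\tilde\phi$ by the original means. The condition $\phi(0)=\tilde\phi(0)=1$ is suspended until we undo this scaling.

*Step 1. Expansion at zero.* As $t\downarrow0$, $F_x(t)$ has the asymptotic expansion $m_xt^x\Phi_x(t)$, where

$$\Phi_x(t)=\sum_{j\ge0}C_j\,r_xr_{x+1}\cdots r_{x+j-1}\,t^j.$$

Consequently $\tau$ has an expansion $te^{\Lambda(t)}$, with $\Lambda(t)=-bt+b_2t^2+\cdots$. Equation (16) gives $q_xm_x=\tilde q_x\tilde m_x$ and the formal identity

$$\Phi_x(t)=e^{x\Lambda(t)}\tilde\Phi_x(\tau(t)). \tag{18}$$

Since $C_1=\tilde C_1=-1$, the coefficient of $t$ gives (6).

Suppose $b=0$. Then $m_x=\tilde m_x$ and $q_x=\tilde q_x$ for all $x$. By (14) with $x=1$ and (16), $\tau(t)=t$. If either mixing distribution has bounded support, equality of moments gives $G=\tilde G$. Otherwise (R2) holds, so $f_1=\tilde f_1$ on $(0,\infty)$, and (17) gives $G=\tilde G$. Evaluating $\phi=\tilde\phi$ at $0$ shows that the original means agree. Thus $\xi=\tilde\xi$.

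If $b\neq0$, exchanging the triples changes the sign of $b$. We therefore assume $b>0$ from now on.

*Step 2. The Riccati recursion.* Put $\Delta=\tilde q_2-q_2$ and $v=b_2-b^2/2$. We have $C_2=1-q_2$ and $\psi_2=q_2-1/2$. The coefficient of $t^2$ in (18) is

$$C_2r_xr_{x+1}=\tilde C_2\tilde r_x\tilde r_{x+1}+b(x+1)\tilde r_x+b_2x+b^2x^2/2.$$

Substituting (6), we obtain

$$\Delta\tilde r_x\tilde r_{x+1}-q_2b(x+1)\tilde r_x+(1-q_2)bx\tilde r_{x+1}-\psi_2b^2x(x+1)=vx. \tag{19}$$

At $x=0$ this gives $\Delta=q_2b/\tilde r_1>0$. For $x\ge1$, put $y_x=\tilde r_x/x$. Then

$$\Delta y_xy_{x+1}-q_2by_x+(1-q_2)by_{x+1}-\psi_2b^2=\frac v{x+1},\qquad y_{x+1}\ge\frac x{x+1}y_x. \tag{20}$$

If $y_x\to\infty$ along a subsequence, then $y_{x+1}\to\infty$ too, and the product term makes (20) impossible. So $y_x$ is bounded, and $y_{x+1}-y_x\ge-K/x$.

Suppose $\liminf y_x<\limsup y_x$. Each number strictly between these limits is crossed downward infinitely often, by steps tending to zero. By (20), each such number is a root of $\Delta y^2-2\psi_2by-\psi_2b^2$, which has at most two roots. Hence $y_x$ converges to some $y\ge0$.

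Put $Y=y+b$. Setting $t=s/x$ in (18) and letting $x\to\infty$ gives

$$C(Ys)=e^{-bs}\tilde C(ys). \tag{21}$$

*Step 3. The limit $y$ is zero.* Suppose $y>0$. Then $\tilde G$ has unbounded support, so $\tilde Z$ is entire. By (21), $\psi_2Y^2=(\psi_2+\Delta)y^2$. It follows that $\psi_2>0$ and

$$A:=\Delta y-\psi_2b=\psi_2bY/y>0.$$

With $e_x=y_x-y$, equation (20) becomes

$$(A-b/2)e_x+(A+b/2+\Delta e_x)e_{x+1}=v/(x+1).$$

Since $|A-b/2|<A+b/2$, (15) gives $xe_x\to\kappa=v/(2A)$. If $v=0$, then $e_x\to0$ geometrically. Thus, by (6),

$$\frac{\tilde q_x}{q_x}=\prod_{1\le i<x}\Big(1+\frac b{y_i}\Big)\ge K^{-1}x^{-a}(Y/y)^x$$

for some $a\ge0$, and we may take $a=0$ if $v=0$. On the other hand, (21) says that $Z(Ys)=e^{bs}\tilde Z(ys)$, so $q_xY^x\ge\tilde q_{x-j}y^{x-j}b^j/j!$. Combining the two inequalities,

$$\tilde q_{x-j}\le K_jx^a\tilde q_x,\qquad x\ge j\ge1, \tag{22}$$

where $a$ does not depend on $j$. If $v=0$, then (22) with $j=1$ contradicts the fact that $\tilde Z$ is entire.

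Suppose $v\ne0$, so that $\kappa\ne0$. For fixed $i$,

$$\tilde r_{x+i}=(x+i)y+\kappa+o(1),\qquad r_{x+i}=(x+i)Y+\kappa+o(1).$$

Write $P(s)=C(Ys)$ and $Q(s)=\tilde C(ys)$. The terms of order $1/x$ in (18), at $t=s/x$, give

$$\frac{s^2}2P''+\frac\kappa YsP'=e^{-bs}\Big\{b_2s^2Q-bs^2Q'+\frac{s^2}2Q''+\frac\kappa ysQ'\Big\}.$$

Since $P=e^{-bs}Q$, this reduces to

$$\kappa(1/Y-1/y)Q'=(vs+\kappa b/Y)Q.$$

So $\log\tilde Z$ is a quadratic polynomial, and Cauchy's estimate gives $\tilde q_x\le K^xx^{-x/2}$. But iterating (22) gives $\tilde q_{jk}\ge K_j^{-k}(jk)^{-ak}$. For $j>2a$ these bounds conflict as $k\to\infty$. Hence $y=0$.

*Step 4. The ratios $\tilde r_x$ are constant.* By (21), $Z(u)=e^u$. With $\gamma=2v/b$, equation (19) now reads

$$\tilde r_x(\tilde r_{x+1}/\tilde r_1-1)+x(\tilde r_{x+1}-\tilde r_x)=\gamma x. \tag{23}$$

Both terms on the left are nonnegative. It therefore suffices to exclude $\gamma>0$.

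Suppose $\gamma>0$. The sequence $\tilde r_x$ is nondecreasing and $o(x)$. Hence there is a subsequence along which $\tilde r_{x+j}-\tilde r_x\to0$ for every fixed $j$. Along it, (23) gives $\tilde r_x^2/x\to\gamma\tilde r_1$.

For the Poisson family, $\Phi_x'=-r_x\Phi_{x+1}$. Differentiating (18) and using (6), we get

$$x(\Lambda'+be^\Lambda)\tilde\Phi_x(\tau)+\tau'\tilde\Phi_x'(\tau)+\tilde r_xe^\Lambda\tilde\Phi_{x+1}(\tau)+bxe^\Lambda\{\tilde\Phi_{x+1}(\tau)-\tilde\Phi_x(\tau)\}=0,$$

where $\Lambda'+be^\Lambda=2vt+\cdots$. Set $t=s/\tilde r_x$, divide by $\tilde r_x$, and pass to the limit along the subsequence. Each coefficient of the difference in braces is $o(1/\tilde r_x)$, so the last term vanishes. The other three give

$$(bs/\tilde r_1)\tilde C(s)+\tilde C'(s)+\tilde C(s)=0.$$

Thus $\tilde Z'=(1+bs/\tilde r_1)\tilde Z$. The numbers $H_x=x!\,\tilde q_x$ consequently satisfy $H_{x+1}=H_x+bxH_{x-1}/\tilde r_1$. By (6) they also satisfy $H_{x+1}/H_x=1+bx/\tilde r_x$. Comparison gives $H_x/H_{x-1}=\tilde r_x/\tilde r_1$ for $x\ge1$, and then

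$$\tilde r_x(\tilde r_{x+1}/\tilde r_1-1)=bx.$$

By (23), $\tilde r_{x+1}-\tilde r_x=\gamma-b$ for $x\ge1$. As $y=0$, this difference is zero, contrary to the last display. So $\gamma=0$, and $\tilde r_x=\tilde r_1$ for all $x\ge1$.

*Step 5. Identification of the pair.* Put $\pi=1/\tilde r_1$ and $\nu=\tilde r_1/b$. By Step 4, $\tilde G=(1-\pi)\delta_0+\pi\delta_{\tilde r_1}$. By (6),

$$m_x=\pi b^x\frac{\Gamma(x+\nu)}{\Gamma(\nu)},\qquad\tilde q_x=\frac{\Gamma(x+\nu)}{\Gamma(\nu)\,x!\,\nu^x},\qquad x\ge1.$$

These moments determine $G$, which is the zero-inflated gamma distribution with shape $\nu$, and $\tilde Z(u)=(1-u/\nu)^{-\nu}$. Undoing the scaling and equating the probabilities of zero gives (4) and (5). ∎

**Proof of Theorem 2.** The two functions $\phi,\tilde\phi$ of a Feller pair cannot both be log-linear. So Theorem 1 settles the case in which either mixing distribution has bounded support. Otherwise both triples satisfy (R2).

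On a coordinate axis along which $\phi$ varies, $\tilde\phi=\phi^\lambda$, and $\lambda>0$ by Lemma 1. By analyticity, $f_x(t)=\tilde f_x(t^\lambda)$ for all $t>0$. Take the ratio of (17) for $x=2$ and $x=1$ at small $\omega$, and continue analytically. This gives

$$q_2\,\mathcal M(2+s)\tilde{\mathcal M}(1+s/\lambda)=\tilde q_2\,\mathcal M(1+s)\tilde{\mathcal M}(2+s/\lambda).$$

Let $s\downarrow-\min(1,\lambda)$. If $\lambda\ne1$, exactly one side tends to infinity. Hence $\lambda=1$.

The meromorphic function $P=\mathcal M/\tilde{\mathcal M}$ now satisfies $q_2P(s+1)=\tilde q_2P(s)$. Comparing residues gives $P(0)=P(-1)=1$. So $P$ has period one, $P(-j)=1$, and $C_j=\tilde C_j$ for every $j$. Thus $q=\tilde q$. Then (17) gives $G=\tilde G$, and strict monotonicity of $f_0$ gives $\phi=\tilde\phi$. ∎

## Appendix II. Proofs of the Upper Bounds

We need two lemmas. The second is an infinitesimal counterpart of Theorem 1 and is proved at the end of this appendix.

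**Lemma 2.** *Given $\sigma,l,t^*>0$, there are $K,c>0$ with the following property. Let $h$ be analytic and bounded by one on the complex $\sigma$-neighborhood of $[0,t_1]$, where $t_1\le t^*$. If $|h|\le\varepsilon\le1$ on a subinterval of length $l$, then the $N$th Taylor coefficient of $h$ at zero is at most $K^N\varepsilon^c$ in modulus.*

**Proof.** We may assume $l\le\sigma/4$. Apply the two-constants theorem (Ransford (1995), Section 4.3) in the disc of radius $\sigma$ about the midpoint of the subinterval. It gives $|h|\le\varepsilon^c$ on the concentric disc of radius $\sigma/2$. At most $4t^*/\sigma+1$ applications of the three-circles theorem move such a bound to the disc of radius $\sigma/2$ about zero. Cauchy's estimate completes the proof. ∎

**Lemma 3.** *Let $q\in\mathcal Q$, and let $G$ have bounded support with $m_1m_3>m_2^2$. Put*

$$\ell_x=\sum_{i<x}i/r_i,\qquad\dot Z(u)=\sum_xq_x\ell_xu^x,\qquad\sum_j\dot C_ju^j=-\dot Z(u)/Z(u)^2.$$

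*There is no formal series $V(t)=\sum_{j\ge1}V_jt^j$ such that, for all $x\ge0$,*

$$\ell_xF_x(t)+\sum_j(\dot C_j-C_j\ell_{x+j})m_{x+j}t^{x+j}+tV(t)F_x'(t)=0. \tag{24}$$

**Proof of Theorem 3.** Let $\varepsilon>0$ be an upper bound for $\sup|f_\xi-f_{\tilde\xi}|$. Since $D$ is bounded, we may take $\varepsilon$ small. All constants are uniform over $\Xi$. Under either (N) or (L), we have $1/K\le m_1\le r_x\le K$.

*Step 1. Continuation.* We have $|Z|\le B$ for $|u|\le R$, and $Z\ge1$ on $[0,u^*]$. Hence $|Z|\ge1/2$ on a fixed complex neighborhood of $[0,u^*]$. Shrinking that neighborhood if necessary, we have on it

$$|q_xu^xC(u)|\le K\rho^x \tag{25}$$

for a fixed $\rho\in(u^*/R,1)$. So $|f_x|\le K\rho^x$ on a fixed neighborhood of $[0,t^*]$.

On $[0,t^*]$ we have $-\tilde f_0'\ge\tilde m_1/B^2$. Thus $\mathrm{Re}(-\tilde f_0')\ge1/K$ on a smaller fixed convex neighborhood. There $\tilde f_0$ is one-to-one with a Lipschitz inverse. Its image contains a neighborhood of fixed width of $\tilde f_0([0,t^*])$.

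The interval $f_0([0,\max\phi])$ lies within $\varepsilon$ of $\tilde f_0([0,t^*])$. Therefore $\tau=\tilde f_0^{-1}\circ f_0$ is analytic on a neighborhood of fixed width of $[0,\max\phi]$, with $\tau(0)=0$ and $|\tau\circ\phi-\tilde\phi|\le K\varepsilon$. The function $f_x-\tilde f_x\circ\tau$ is bounded by $K$ on this neighborhood and by $K\varepsilon$ on the range of $\phi$. Write $[t^N]$ for the coefficient of $t^N$. Lemma 2 gives, with $\eta=\varepsilon^c\ge\varepsilon$,

$$\big|[t^N](f_x-\tilde f_x\circ\tau)\big|\le K^{N+1}\eta,\qquad x,N\ge0. \tag{26}$$

The number $\tau'(0)=m_1/\tilde m_1$ lies in $[1/K,K]$. For Steps 2 and 3, dilate $\tilde G$ by this number and divide $\tau$ by it. This preserves (26) and gives $\tau=t-bt^2+\cdots$, with $|b|\le K$. Taking $N=x$ and $N=x+1$ in (26), we obtain

$$|q_xm_x-\tilde q_x\tilde m_x|\le K^{x+1}\eta,\qquad q_x|r_x-\tilde r_x-bx|\le K^{x+1}\eta. \tag{27}$$

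*Step 2. We may take $|b|\le K\eta$.* Assume (N), and suppose that $\eta/|b|\to0$ along a sequence of pairs of triples. Since $q_x\ge B^{-x^2}$, (27) gives $(r_x-\tilde r_x)/b\to x$ for each $x$. As $|r_x-\tilde r_x|\le K$ for all $x$, it follows that $b\to0$.

Pass to a subsequence on which $q$ converges coordinatewise and $G$ converges weakly. The limits satisfy the hypotheses of Lemma 3. In terms of these limits, (27) gives

$$(\tilde m_x-m_x)/b\to-m_x\ell_x,\qquad(\tilde q_x-q_x)/b\to q_x\ell_x.$$

Each coefficient of $\tau$ is a smooth function of finitely many of the $q_x,m_x,\tilde q_x,\tilde m_x$, and $\tau(t)=t$ when the two sets of values agree. So $(\tau(t)-t)/b$ converges to a formal series $tV(t)$, with $V(0)=0$. Dividing (26) by $|b|$ and taking limits yields (24), contrary to Lemma 3.

Now assume (L), and use a coordinate axis on which $|\beta_i|$ is largest. There $\tilde\phi=\phi^\lambda$ with $|\lambda|\le K$. Thus $\tau$ is within $K\varepsilon$ of a bounded multiple of $t^\lambda$ on an interval of length at least $1/K$ in $[1/K,\max\phi]$. Both functions have bounded second derivatives there, so $|t\tau'-\lambda\tau|\le K\sqrt\varepsilon$ on that interval. By Lemma 2, the coefficients $1-\lambda$ and $(2-\lambda)b$ are bounded by $K$ times a positive power of $\varepsilon$. After decreasing $c$, we again have $|b|\le K\eta$.

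*Step 3. The family.* Now (27) gives $q_x|r_x-\tilde r_x|\le K^{x+1}\eta$. By (7), $q_y\le B^yq_x$ for $x\le y$. Since $m_y=r_0\cdots r_{y-1}$,

$$q_y|m_y-\tilde m_y|\le K^y\sum_{x<y}q_y|r_x-\tilde r_x|\le K^{y+1}\eta.$$

With the first inequality of (27), this gives $|q_y-\tilde q_y|\le K^{y+1}\eta$. Also $|q_y-\tilde q_y|(u^*)^y\le K\rho^y$. Bounding a minimum by a weighted geometric mean shows that

$$\sum_y\min(K^{y+1}\eta,K\rho^y)\le K\eta^{c}. \tag{28}$$

This bounds the first term of $D$.

*Step 4. The covariate effect.* Return to the original $\tilde G$. Evaluate $F_x,f_x$ at $\phi(w)$ and $\tilde F_x,\tilde f_x$ at $\tilde\phi(w)$. By (14),

$$m_1\phi(w)-\tilde m_1\tilde\phi(w)=\sum_{x\ge1}(q_{x-1}F_x-\tilde q_{x-1}\tilde F_x).$$

The $x$th term is at most $K\rho^x$ in modulus. It also equals

$$\frac{q_{x-1}}{q_x}\{f_x-\tilde f_x+(\tilde q_x-q_x)\tilde F_x\}+(q_{x-1}-\tilde q_{x-1})\tilde F_x,$$

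which is at most $K^{x+1}\eta$ in modulus by (7) and Step 3. By (28), $\|m_1\phi-\tilde m_1\tilde\phi\|_\infty\le K\eta^c$. Taking $w=0$ bounds $|m_1-\tilde m_1|$, and (9) follows. ∎

We use Le Cam's two-point bound in the following form. If the laws of one observation under two parameter values are within $1/(2N)$ in total variation, then the minimax risk from $N$ observations is at least one quarter of the distance between those values.

**Proof of Theorem 4.** By Chernoff's inequality, every cube contains at least $c\sqrt n$ observations, except with probability $K\sqrt n\exp(-c\sqrt n)$. Given the cube memberships, the counts in a cube are independent and identically distributed. By the Dvoretzky–Kiefer–Wolfowitz inequality, all relative frequencies are then within $n^{-1/8}$ of their means, except with probability $K\sqrt n\exp(-cn^{1/4})$.

By (8) and (25), $f_\xi(x|\cdot)$ varies by at most $Kn^{-\delta/(2d)}$ on a cube. Outside the exceptional events, therefore, $\sup|f_{\hat\xi}-f_\xi|\le Kn^{-c}$. Theorem 3 gives $D(\hat\xi,\xi)\le Kn^{-c}$.

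For $u,\hat u\in[0,u^*]$,

$$\sum_x|q_xu^xC(u)-\hat q_x\hat u^x\hat C(\hat u)|\le2\sum_x|q_x-\hat q_x|(u^*)^x+K|u-\hat u|.$$

Integrate this against $\hat G$, with $u=\phi(w)\theta$ and $\hat u=\hat\phi(w)\theta$. Use (25) and (28) to sum $|f_{\hat\xi}-f_\xi|$ over $x$. For some $c_1>0$ and all large $n$, we obtain

$$\sup_w\sum_x|f_{(q,\hat G,\phi)}(x|w)-f_{(q,G,\phi)}(x|w)|\le n^{-c_1}. \tag{29}$$

For each realized $\hat G$ satisfying (29), apply the two-point bound to $G$ and $\hat G$ in the model with known $q$ and $\phi$. It gives $L(\hat G,G)\le4\mathcal R_N(q,\phi)$ for $N\le n^{c_1}$. Taking $c$ small enough proves (11). ∎

**Proof of Corollary 1.** Let $H$ be a Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Put $H_T(y)=TH(Ty)$. Taylor's formula and (12) give

$$\|g-H_T*g\|_p\le KT^{-\alpha},\qquad\|H_T*g\|_\infty\le KT. \tag{30}$$

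So $\mathcal G_\alpha(p,M)$ is bounded in $L^p$ and uniformly integrable. Its weak closure is compact and consists of absolutely continuous distributions. This proves the earlier claim that it satisfies (N) for small $\delta$.

Both losses are bounded, so we may work on the event (29). By Lemma 2,

$$q_x|C_j|\,|\hat m_{x+j}-m_{x+j}|\le K^{x+j+1}n^{-c_2}$$

for some $c_2>0$. Let $k=\lfloor c_3k_n\rfloor$, with $c_3$ sufficiently small. By (13), $|\hat m_N-m_N|\le n^{-c_2/2}$ for all $N\le k$ and large $n$.

By Jackson's theorem, a 1-Lipschitz function vanishing at zero is within $K/k$ on $[0,\theta^*]$ of a polynomial of degree $k$. That polynomial is bounded there, so its coefficients are at most $K^k$. Hence

$$\|\hat G-G\|_1\le K/k+K^kn^{-c_2/2}=O(1/k_n).$$

Next put $T=k/(e^2\theta^*)$. On $[-T,T]$, the Fourier transform of $\hat g-g$ is bounded by

$$n^{-c_2/2}e^T+2(T\theta^*)^{k+1}/(k+1)!\le3e^{-k}.$$

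Thus $\|H_T*(\hat g-g)\|_\infty\le KTe^{-k}$. Together with (30), this gives $\|\hat g-g\|_p=O(k_n^{-\alpha})$. ∎

**Proof of Lemma 3.** Suppose (24) holds. Its form is preserved by rescaling $G$, so assume $r_x\uparrow1$. Put $z_x=x/r_x$ and $\sum_j\dot\psi_ju^j=\dot Z/Z$. For $j\ge1$,

$$\sum_yq_yC_{j-y}=0,\qquad\sum_yyq_yC_{j-y}=j\psi_j,\qquad\sum_yq_y\dot C_{j-y}=-\dot\psi_j.$$

Replace $x$ by $x+y$ in (24), multiply by $q_y$, and sum over $y$. By (14), the coefficient of $t^{x+j}$ gives

$$\sum_{y=0}^jq_yC_{j-y}(\ell_{x+y}-\ell_x)-\dot\psi_j=-V_j\,x\,m_x/m_{x+j}.$$

Dividing by $x$ and letting $x\to\infty$ shows that $V_j=-j\psi_j$. Hence

$$\sum_{y=0}^jq_yC_{j-y}(z_x+\cdots+z_{x+y-1})-\dot\psi_j=\frac{j\psi_j\,x}{r_x\cdots r_{x+j-1}}. \tag{31}$$

Write $z_x=x+a_x$, so that $a_x\ge0$ and $a_x=o(x)$. Since $\dot\psi_2=q_2z_1$, the case $j=2$ of (31) is

$$(1-q_2)a_{x+1}-q_2a_x-q_2a_1=(2q_2-1)\frac{a_{x+1}(a_x-1)}{x+1}. \tag{32}$$

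At $x=1$ this reads $a_2/2-a_1=(2q_2-1)a_1(1+a_2/2)$. The left side is negative because $r_2>r_1$. So $a_1>0$, $q_2<1/2$, and $\lambda=q_2/(1-q_2)$ lies in $(0,1)$. Two applications of (15) to (32) give

$$a_x\to\kappa=\frac{q_2a_1}{1-2q_2}>0,\qquad x(a_x-\kappa)\to\kappa_1=\kappa(1-\kappa).$$

The left and right sides of (31) are therefore, respectively,

$$j\psi_j\Big(x+\kappa+\frac{\kappa_1}x\Big)+[u^j]\frac{u^2Z''}{2Z}-\dot\psi_j+o(1/x)$$

and

$$j\psi_j\Big[x+j\kappa+\Big\{j-\binom j2\Big\}\frac{\kappa_1}x\Big]+o(1/x).$$

The terms of order $1/x$ give $\psi_j\kappa_1(j-1)(j-2)=0$. Some $\psi_j$ with $j\ge3$ is nonzero. Otherwise $Z=\exp(u+\psi_2u^2)$ with $\psi_2<0$, which cannot have positive coefficients. So $\kappa_1=0$ and $\kappa=1$. The constant terms then give

$$\dot Z=u^2\{(Z')^2/Z-Z''/2\}. \tag{33}$$

Put $e_x=a_x-1$. By (32),

$$(1-q_2)e_{x+1}=e_x\{q_2+(2q_2-1)a_{x+1}/(x+1)\}.$$

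Suppose $e_x=0$ for all $x\ge x_0\ge1$. Then $r_x=x/(x+1)$, and $xm_x$ equals a constant $A>0$ for those $x$. Thus $\theta^{x_0}dG=A\theta^{x_0-1}d\theta$ on $[0,1]$, which gives $G$ infinite mass. Hence $e_x\neq0$ for all $x\ge1$, and $e_{x+1}/e_x\to\lambda$.

After its linear and constant terms are cancelled, (31) becomes

$$\sum_yq_yC_{j-y}(e_x+\cdots+e_{x+y-1})=j\psi_j(x+j)\Big[\prod_{i<j}\Big(1+\frac{e_{x+i}}{x+i+1}\Big)-1\Big].$$

Divide by $e_x$ and let $x\to\infty$. This gives

$$\sum_yq_yC_{j-y}(1-\lambda^y)=j\psi_j(1-\lambda^j),\qquad j\ge1.$$

In terms of $S(u)=Z(u)/Z(\lambda u)$, these equations say that $uS'=S-1$. Hence $S=1+(1-\lambda)u$, and

$$Z(u)=\prod_{i\ge0}\{1+(1-\lambda)\lambda^iu\}.$$

This function is entire and has simple zeros, so the right side of (33) has poles. But $\ell_x=O(x^2)$, so $\dot Z$ is entire. This contradiction proves the lemma. ∎

## Appendix III. Proofs of the Lower Bounds

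**Proof of Theorem 5.** Let $k_n=\log n$ in case (i) and $k_n=\log n/\log\log n$ in case (ii).

*Step 1. Verification of (13).* If $\liminf q_x^{1/x}>0$, then (13) holds with $\beta_0=0$.

If $Z$ has a zero, let $z_0$ be one of least modulus. There is a polynomial $P$ such that $P(u)C(u)-1/(u-z_0)$ is analytic in a disc about zero of radius greater than $|z_0|$. Hence $\max_{x\le\deg P}|C_{N-x}|\ge K^{-N}$ for large $N$. Again (13) holds with $\beta_0=0$.

If $\psi$ is a polynomial of degree $J$, then $Z'=\psi'Z$ gives

$$(x+J)q_{x+J}=\sum_{j=1}^Jj\psi_jq_{x+J-j}.$$

Solving for $q_x$ and using (7), we get $q_x\le K(x+1)q_{x+1}$. So (13) holds with $\beta_0=1$.

Corollary 1 now gives the upper bounds. It remains to prove that $\mathcal R_n(q,\phi)\ge ck_n^{-\alpha}$.

*Step 2. Two densities with matching moments.* As in Hengartner (1997), we use a perturbation orthogonal to polynomials. Choose $g_0\in\mathcal G_\alpha(p,M/2)$ bounded away from zero on $[a,a+l]$, and a nonzero smooth function $\chi$ with compact support in $(0,1)$. Put

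$$h(\theta)=\varepsilon k^{-\alpha}\sum_{i=0}^{2k+1}s_i\,\chi\big((2k+2)(\theta-a)/l-i\big).$$

Take $(s_i)$ to be an extreme point of the polytope defined by $|s_i|\le1$ and $\int\theta^jh(\theta)d\theta=0$ for $0\le j\le k$. At least $k+1$ coordinates equal $\pm1$, so $\|h\|_p\ge c\varepsilon k^{-\alpha}$. Also $\|h^{(j)}\|_\infty\le K\varepsilon k^{j-\alpha}$ for $j\le\alpha'+1$. Thus $g_0+h\in\mathcal G_\alpha(p,M)$ for a small fixed $\varepsilon$.

*Step 3. Their mixtures are close.* For $0\le t\le t^*$, let

$$E_k(t)=\sum_x\Big|\int q_x(t\theta)^xC(t\theta)h(\theta)d\theta\Big|.$$

By (25) and Bernstein's theorem on approximation of analytic functions, $q_xu^xC(u)$ is within $K\rho^xe^{-ck}$ on $[0,u^*]$ of a polynomial of degree $k$. So $E_k(t)\le Ke^{-ck}$.

In case (ii), take $s=k^{1/J}$. Then $\sum_xq_xs^x\max_{|u|=s}|C(u)|\le e^{Kk}$. Cauchy's estimate for the Taylor remainders gives $E_k(t)\le Ke^{Kk}(u^*/s)^k\le e^{-ck\log k}$ for large $k$.

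In either case, $k=\lceil Kk_n\rceil$ with $K$ large makes $\sup_tE_k(t)\le1/n$. The two-point bound gives $\mathcal R_n(q,\phi)\ge\|h\|_p/4\ge ck_n^{-\alpha}$. ∎

**Proof of Theorem 6.** Take the Feller pair with $\pi=1$, $s=1/\nu$ and $\phi(w)=1+(t^*-1)w_1$. Replace its gamma distribution by the conditional distribution on $[0,\theta^*]$.

For large $\nu$, both triples belong to $\Xi$. Indeed, both sequences of coefficient ratios lie in $[1/(x+1),1]$, both mixing means tend to one, and $\tilde Z(R)\to e^R$. Also $\tilde\phi=(\nu+1)\phi/(\nu+\phi)$ lies between $1$ and $\phi$, is a 1-Lipschitz function of $\phi$, and tends uniformly to $\phi$.

By Chernoff's inequality, the conditioning changes the law of an observation by at most $\exp\{-\nu(\theta^*-1-\log\theta^*)\}$ in total variation. This is at most $1/(2n)$ when $\nu=K\log n$ with $K$ large. Finally, $\tilde q_2-q_2=1/(2\nu)$, and the central limit theorem gives

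$$\|G-\tilde G\|_1=\int\Big|\theta-\frac\nu{\nu+1}\Big|\,dG(\theta)\ge c\nu^{-1/2}.$$

The two-point bound proves both assertions. ∎
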